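# The Cost of the Resistance Relaxation for Brownian Kernel Ladders: A Sharp Treewidth Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The resistance-design certificate for Brownian kernel ladders uses Hölder bounds along the edges of a chosen graph. We ask whether it makes the best use of those bounds, up to a universal constant. It does not. On graphs of treewidth at most $k$, the worst ratio of the resistance value to the least trace of an unrestricted common covariance has order exactly $k$. The same holds for its ratio to the squared Gaussian width. The lower bound uses unweighted graphs, so it occurs on the orthogonal design at every depth, and it gives a gap of order at least $\log^* n$ on $n$ points. The Gaussian defect of the edge bounds is also unbounded. On the complete graph, all three quantities agree up to universal constants, for every sample and depth. It follows that linear routing of independent Gaussian demands is not within a constant of optimal transport. We also construct a measure on Hilbert space with a parametric empirical Wasserstein rate whose covariance has a square root of infinite trace.

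## 1 Introduction and Main Results

### 1.1 The resistance-relaxation problem

Let $x_1,\dots,x_n$ be distinct Euclidean points and let $L\ge2$. Mohammadigohari [1] studies the least trace $\tau_L$ of a matrix dominating the Gram matrices of all depth-$L$ Brownian kernel ladders [2]. Section 7.3 of [1] bounds it by a convex program. Choose a connected graph $([n],\mathcal E)$, and for $e=\{u,v\}$ put

$$b_e=\delta_u-\delta_v,\qquad c_e=\|x_u-x_v\|^{2^{2-L}}.\tag{1}$$

With $\mathsf L(w)=\sum_ew_eb_eb_e^\top$, the resistance value is

$$\Psi=\min\Big\{\operatorname{tr}\mathsf L(w)^\dagger:\ w\ge0\text{ has connected support},\ \sum_ec_ew_e=1\Big\}.$$

The certificate is $\tau_L\le2S_L+2\Psi$, where $S_L=\sum_v\|x_v\|^{2^{2-L}}$.

This bound combines two relaxations. The centred ladder ball is replaced by the *edge body*

$$\mathcal H=\{f\in\mathbf 1^\perp:\ (b_e^\top f)^2\le c_e\text{ for all }e\in\mathcal E\},$$

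and the ellipsoid enclosing $\mathcal H$ is required to come from a Laplacian. The first step discards information about the ladders. We ask whether the second costs more than a constant. The benchmarks are

$$\tau=\min\{\operatorname{tr}N:\ N\succeq ff^\top\text{ for all }f\in\mathcal H\},\qquad W=\mathbb E\sup_{f\in\mathcal H}\langle G,f\rangle,$$

where $G$ is a standard Gaussian vector.

### 1.2 Main contributions

**R1: a sharp treewidth law.** Theorem 3.1 gives $W^2\le\tau\le\Psi\le256(k+1)W^2$ for treewidth $k$ and arbitrary costs. Theorem 3.2 shows that $\Psi/\tau$ can have order $k$. Thus no universal constant exists.

**R2: Gaussian defect and transport.** The ratio $\tau/W^2$ can have order $k/\log k$. The worst loss of linear routing for independent Gaussian demands has order exactly $\sqrt k$. Corollary 3.4 gives the consequence for empirical Wasserstein convergence.

**R3: no loss on the complete graph.** With the costs (1) on all pairs, Theorem 4.1 identifies $W$, $\sqrt\tau$ and $\sqrt\Psi$ with one ball-counting integral, up to universal constants.

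### 1.3 Relation to previous work

The resistance program and its optimality conditions go back to Ghosh, Boyd and Saberi [3]; see [4] for recent work with nonlinear budgets. The computable gap in [1] measures the distance from a design to the best design. Our comparisons are with the best ellipsoid and with the Gaussian width.

The width $W$ is an expected transport cost. On the square, linearising the transport problem gives the correct Ajtai–Komlós–Tusnády order [5–7]. On general spaces, hierarchical methods give rate exponents [8] and estimates up to polylogarithmic factors [9]. Electrical routing has also been studied for worst-case congestion [10]. We know of no earlier published example in which all linear routings lose an unbounded factor in expected transport cost for independent demands.

Our construction uses recursive diamond graphs [11] and the coarse differentiation argument of Lee and Raghavendra [12]. Thin diamonds appear in Bartal, Gottlieb and Neiman [13]. The principle that a large slope in one direction restricts transverse slopes is familiar from Fitzpatrick [14]. The additional step here is to use an entire previous construction as the cross-section of each diamond. The upper bounds use a decomposition akin to nested dissection [15], a sum over scales as in Assouad [16], and random ordering as in [17].

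### 1.4 Organization

Section 2 gives the basic comparisons. Section 3 states the treewidth law and describes the extremal graphs. Section 4 treats the complete graph, and Section 5 discusses scope. The longer proofs are in the appendices.

## 2 Resistance Designs and the Edge Body

### 2.1 Notation and logical conventions

Throughout, $n\ge2$, and costs are arbitrary positive numbers unless (1) is specified. Constants $c,C$ and those in $\asymp$ are universal. We write $P$ for the projection onto $\mathbf1^\perp$, $h$ for the support function of $\mathcal H$, and $\log^*$ for the iterated logarithm.

A tree decomposition assigns sets of vertices, called bags, to the nodes of a tree. Every edge lies in a bag, and the bags containing any given vertex form a subtree. The treewidth is at most $k$ if there is such a decomposition with bags of size at most $k+1$.

A matrix $N$ is feasible for $\tau$ exactly when $h(z)^2\le z^\top Nz$ for all $z$. Hence

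$$h(z)\le\sum_i\|A_iz\|\ \text{ for all }z\quad\Longrightarrow\quad\sqrt\tau\le\sum_i\|A_i\|_{\mathrm F}.\tag{2}$$

Indeed, $N=\big(\sum_i\|A_i\|_{\mathrm F}\big)\sum_iA_i^\top A_i/\|A_i\|_{\mathrm F}$ is feasible by Cauchy–Schwarz.

### 2.2 The dual embedding and linear routing

An optimal design exists, since the objective diverges near disconnected designs. Let $w$ be one, write $\mathsf L=\mathsf L(w)$, and put $U=\mathsf L^\dagger/\sqrt\Psi$. Then

$$U\succeq0,\qquad U\mathbf1=0,\qquad\operatorname{tr}U=\sqrt\Psi,\qquad\|Ub_e\|^2\le c_e.\tag{3}$$

The last inequality is the optimality condition of [1, 3]. The derivative towards the design concentrated on $e$ equals $\Psi-\|\mathsf L^\dagger b_e\|^2/c_e$, and it must be nonnegative.

A flow $\theta$ routes a demand $z\perp\mathbf1$ if $\sum_e\theta_eb_e=z$. Its cost is $\sum_e\sqrt{c_e}\,|\theta_e|$. A routing is *linear* if $\theta$ depends linearly on $z$.

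**Proposition 2.1 (Basic comparisons).**

1. $W^2\le\tau\le\Psi\le C(\log n)W^2$.
2. For the costs (1), $\tau_L\le2S_L+2\tau$.
3. For the demand $PG$, the expected optimal cost is $W$. The least expected cost of a linear routing is $\sqrt{2\Psi/\pi}$.

*Proof.* A feasible $N$ satisfies $W^2\le\mathbb E\,G^\top NG=\operatorname{tr}N$. Every $f\in\mathcal H$ has $f^\top\mathsf Lf\le1$, so $\mathsf L^\dagger$ is feasible. Moreover,

$$\sqrt\Psi=\mathbb E\langle G,UG\rangle\le\mathbb E\Big[h(G)\max_e|b_e^\top UG|/\sqrt{c_e}\Big].$$

Part 1 follows from Cauchy–Schwarz, (3), the Gaussian maximal inequality, and the seminorm bound $\mathbb Eh(G)^2\le(1+\pi/2)W^2$ [1, Lemma C.1].

For a ladder Gram matrix $K$, the Hölder and diagonal estimates of [1, Section 2] give $b_e^\top Kb_e\le c_e$ and $\operatorname{tr}K\le S_L$. Thus $PK^{1/2}$ maps the unit ball into $\mathcal H$, and $PKP\preceq N$ for every feasible $N$. It follows that $K\preceq2S_L(I-P)+2N$, which proves part 2.

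By linear programming duality, the optimal cost of routing $z$ is $h(z)$. A linear routing has $\theta_e=\langle r_e,z\rangle$, with $r_e\perp\mathbf1$ and $\sum_eb_er_e^\top=P$. Its expected cost is $\sqrt{2/\pi}\sum_e\sqrt{c_e}\|r_e\|$. By (3),

$$\sqrt\Psi=\sum_e\langle Ub_e,r_e\rangle\le\sum_e\sqrt{c_e}\,\|r_e\|.$$

For the electrical routing $r_e=w_e\mathsf L^\dagger b_e$, the right side is at most $\sqrt\Psi$. ∎

## 3 The Treewidth Law

### 3.1 Upper and lower bounds

**Theorem 3.1 (Gaussian reverse at bounded treewidth).** If the graph has treewidth at most $k$, then for all positive costs,

$$\Psi\le256(k+1)W^2.$$

**Theorem 3.2 (Unbounded gaps).** For each integer $d\ge2$ there are two connected simple graphs with unit costs, treewidth at most $4d+5$, and $\log^*n\le Cd$. They satisfy, respectively,

$$\Psi\ge\frac d{6400}\,\tau\qquad\text{and}\qquad\tau\ge\frac{c\,d}{\log d}\,W^2.$$

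Both ratios are unchanged when the costs are rescaled. On the orthogonal design the costs (1) are all equal, so the examples occur at every depth. The two theorems and Proposition 2.1 give the following.

**Corollary 3.3 (Sharp law).** For $k\ge1$, taking suprema over connected graphs of treewidth at most $k$,

$$\sup\frac\Psi\tau\ \asymp\ \sup\frac\Psi{W^2}\ \asymp\ k.$$

This holds with arbitrary costs and with equal costs. The worst ratio of the best linear routing cost to the expected optimal cost has order $\sqrt k$. For infinitely many $n$, some $n$-vertex graph has $\Psi\ge c(\log^*n)\tau$.

**Corollary 3.4 (A Wasserstein consequence).** There is a centred probability measure $\mu$ on $\ell_2$, with finite second moment and covariance $\mathsf C$, such that $\operatorname{tr}\mathsf C^{1/2}=\infty$ and

$$\mathbb E\,\mathrm W_1(\mu_m,\mu)\le2/\sqrt m\qquad\text{for all }m\ge1.$$

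Here $\mu_m$ is the empirical measure of $m$ independent draws, and $\mathrm W_1$ is the Wasserstein distance.

### 3.2 The extremal graphs

Fix $d\ge2$. Put $\Sigma=\{-d,\dots,d\}$, $\kappa=(2d+1)^d$ and $q_0=1$. For $1\le i\le d$, define

$$\beta_i=\frac1{64d^5\kappa q_{i-1}},\qquad R_i=\frac{q_{i-1}}{\beta_i},\qquad T_i=2d^2\kappa R_i,\qquad q_i=(2R_i)^{T_i},$$

and let $M=(8dq_d)^2$. These choices give

$$\frac{2\kappa R_i}{T_i}=\frac1{d^2},\qquad T_i\beta_i^2=\frac1{32d^3}.\tag{4}$$

We define graphs $Y_i$ with oriented edges and edge lengths. The graph $Y_0$ is a single vertex, called its base. Given $Y_{i-1}$, construct $Y_i$ as follows.

1. Join a new base $o$ to $M$ new vertices by outgoing edges of length one. These edges form generation $0$. We call them *dipoles of type $i$*, and together they form a *group*.
2. For $t=0,\dots,T_i-1$, consider each edge $(u,v)$ of generation $t$. Its length is $\ell=(2R_i)^{-t}$. Add a disjoint copy of $Y_{i-1}$ scaled by $\beta_i\ell$, called the *cross-section* of that edge.
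3. Through each vertex $y$ of this cross-section, add a *strand*. This is a directed path from $u$ to $v$ with $2R_i$ edges of length $\ell/(2R_i)$. Its midpoint is $y$, and its other interior vertices are new. The strand edges form generation $t+1$.

No edge is deleted. The edges of generations $0,\dots,T_i$ have *direction $i$*. Edges, dipoles and groups inside cross-sections keep their labels.

Every vertex of $Y_i$ lies on a directed path of length one that starts at $o$ and uses only direction $i$. Every edge has length at least $1/q_i$. For an edge $e=(u,v)$ of length $\ell_e$, write $\nabla_ef=(f(v)-f(u))/\ell_e$.

A *probe* in $Y_i$ consists of a random scale $\lambda$, vertices $(y_\sigma)_{\sigma\in\Sigma^i}$, and dipoles $D_1,\dots,D_i$. In $Y_0$ it is the single vertex, with $\lambda=1$. In $Y_i$ it is generated as follows.

1. Choose $e_0$ uniformly in generation $0$.
2. Given $e_t$ with $t<T_i$, draw a fresh probe in its cross-section. Choose $\sigma\in\Sigma^{i-1}$ uniformly, and then choose $e_{t+1}$ uniformly on the strand through $y_\sigma$.
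3. Independently choose $t$ uniformly in $\{0,\dots,T_i-1\}$. Keep the probe drawn at step $t$, with its dipoles and its scale $\lambda$ measured in $Y_i$. Set $D_i=e_0$.
4. For $a\in\Sigma$, let $y_{(\sigma,a)}$ be the vertex at signed distance $a\lambda$ from $y_\sigma$ on its strand.

By induction, every scale in $Y_i$ is a multiple of $1/q_i$ in $(0,1]$. Hence $\lambda$ is an integer multiple of the edge length on the relevant strands. Since $d\beta_i<1/2$, step 4 selects interior vertices.

The first identity in (4) forces Lipschitz functions to be nearly affine on a typical probe.

**Lemma 3.5 (Rigidity).** Suppose that $|\nabla_ef|\le1$ on all edges of $Y_i$. Then there is a random vector $s\in[-1,1]^i$ such that

$$\mathbb E|\nabla_{D_j}f|^p\le\mathbb E|s_j|^p\qquad(j\le i,\ p=1,2),$$

and the error

$$E_i=\max_{\sigma\in\Sigma^i}\Big|\frac{f(y_\sigma)-f(y_0)}\lambda-\langle\sigma,s\rangle\Big|$$

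satisfies $\|E_i\|_{L_2}\le i$.

The second identity allows the dipoles of any one type to follow independent signs.

**Lemma 3.6 (Flexibility).** Let $j\le i$, and give the dipoles $D=(u_D,v_D)$ of type $j$ in $Y_i$ independent uniform signs $\xi_D$. There is a random function $f_j$, odd in these signs and zero at the base, such that:

1. $|\nabla_ef_j|\le1$ in direction $j$, and $|\nabla_ef_j|\le1/d$ in the other directions;
2. $\mathbb E[\xi_Df_j(v_D)]\ge\big(1-\frac{i-j}{2d}\big)\ell_D$ for every such dipole.

For $r\in\{2,\infty\}$, form $\Gamma_r$ from $Y_d$ by adding a *diagonal* of length $\lambda\|\sigma\|_r$ from $y_0$ to $y_\sigma$, for every possible probe and every $\sigma\ne0$. In $\Gamma_2$, rigidity makes the $d$ slopes of a scalar function share one Euclidean budget. The vector-valued function $(f_1,\dots,f_d)$ escapes this restriction, and that produces the gap.

## 4 The Complete Graph

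Put $c_{vv}=0$, and define

$$n(v,r)=\#\{u:c_{uv}\le r^2\},\qquad\omega(v,r)=\sqrt{\frac1{n(v,r)}-\frac1n}.$$

**Theorem 4.1 (Tightness for metric costs).** If the graph is complete and $c$ satisfies the triangle inequality, then

$$W\asymp\sqrt\tau\asymp\sqrt\Psi\asymp\sum_v\int_0^\infty\omega(v,r)\,dr.$$

In particular, this holds for the costs (1), uniformly in the sample, the dimension and $L\ge2$.

The relevant distance here is the square root of a metric, so functions built at different scales can be added at bounded cost. The path metric of a sparse graph need not have that property.

## 5 Discussion, Limitations, and Open Problems

**Sharp conclusions.** The worst cost of requiring a Laplacian ellipsoid is linear in the treewidth. On the complete graph with ladder costs, it is bounded.

**Scope.** These results measure how well the certificate uses its edge bounds. They do not say that $\Psi$ is close to $\tau_L$. On the complete graph, they show that any unbounded loss on the centred class comes from enlarging the ladder ball to the Hölder ball.

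**Open problems.** We do not determine the worst value of $\Psi/\tau$ as a function of $n$. Our bounds for $\tau/W^2$ at treewidth $k$ differ by a factor $\log k$. We also do not know whether either ratio is bounded on planar graphs.

## Appendix A. Proof of the Gaussian Reverse

*Proof of Theorem 3.1.* Take a rooted tree decomposition with nonempty bags $B_s$ of size at most $k+1$. By duplicating bags, assume that each node has at most two children. Write $t\preceq s$ if $t$ equals $s$ or is an ancestor of $s$, and write $s^-$ for the parent.

For non-root $s$, let $V_s$ be the set of vertices that occur in a bag at or below $s$ but not in $B_{s^-}$. At the root, put $V_s=[n]$. The axioms of a tree decomposition give three facts:

- $V_s\setminus B_s$ is the disjoint union of the sets $V_{s'}$ over the children $s'$ of $s$;
- every neighbour of a vertex of $V_s$ lies in $V_s\cup B_s$;
- $V_t\cap B_s=\varnothing$ unless $t\preceq s$.

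**An orthogonal decomposition.** Define

$$H_s=\{\mathsf L\psi:\ \psi\text{ and }\mathsf L\psi\text{ are supported in }V_s\}.$$

At the root this is $\mathbf1^\perp$. At any other node, $\mathsf L$ is injective on $\mathbb R^{V_s}$, and the support condition on $\mathsf L\psi$ imposes at most $k+1$ equations. Hence $\dim H_s\ge|V_s|-(k+1)$.

The spaces of the children are orthogonal subspaces of $H_s$. Let $\Pi_s$ project onto the orthogonal complement of their sum in $H_s$. These projections have orthogonal ranges and sum to $P$.

Let $Q_s$ be the orthogonal projection onto

$$A_s=\mathbb R^{V_s}+\mathbb R\mathbf1+\operatorname{span}\{U(\delta_u-\delta_v):u,v\in B_s\}.$$

We need three properties.

(a) *If $s'$ is a child of $s$, then $A_{s'}\subseteq A_s$.* Let $g\perp A_s$. Then $Ug$ is constant on $B_s$, and $\mathsf LUg=g/\sqrt\Psi$ vanishes on $V_s$. The design has connected support, so the maximum principle makes $Ug$ constant on $V_s\cup B_s$. This set contains $B_{s'}$, and therefore $g\perp A_{s'}$.

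(b) *If $e\subseteq B_s$, then $Ub_e\in A_s$, and $\Pi_tUb_e=0$ unless $t\preceq s$.* For any other $t$ and any $\psi$ supported in $V_t$, we have $\langle Ub_e,\mathsf L\psi\rangle=b_e^\top\psi/\sqrt\Psi=0$.

(c) *With $\Delta=4(k+1)$, we have $\operatorname{tr}\big(Q_s\sum_{t\preceq s}\Pi_t\big)\le\Delta$.* The spaces $H_{s'}$ of the children lie in $A_s$ and are annihilated by $\Pi_t$ for $t\preceq s$. The trace is therefore at most

$$\dim A_s-\sum_{s'}\dim H_{s'}\le|V_s|+(k+1)-\sum_{s'}|V_{s'}|+2(k+1)\le\Delta.$$

In particular $\operatorname{rank}\Pi_s\le\Delta$, because the range of $\Pi_s$ lies in $A_s$.

**Rounding the Gaussian field.** The vectors $G_s=\Pi_sG$ are independent. Take $Z_{s^-}=0$ at the root, and define downwards

$$\eta_s=\mathbf1\{\|Z_{s^-}\|^2\le4\Delta,\ \|G_s\|^2\le12\Delta\},\qquad Z_s=Q_s\sum_{t\preceq s}\eta_tG_t.$$

By (a), $Z_s=Q_sZ_{s^-}+\eta_sG_s$, and the two terms are orthogonal. Induction gives $\|Z_s\|^2\le16\Delta$ for every outcome.

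Changing the sign of $G_t$ changes neither $\eta_t$ nor the terms at its strict ancestors. The cross terms in $\mathbb E\|Z_s\|^2$ therefore vanish, and (c) gives $\mathbb E\|Z_s\|^2\le\Delta$.

If $X$ is chi-squared with $1\le\nu\le\Delta$ degrees of freedom, then

$$\mathbb E[X\mathbf1\{X>12\Delta\}]\le\frac{\nu(\nu+2)}{12\Delta}\le\frac\nu4.$$

Markov's inequality, independence and rotational invariance now give $\mathbb E[\eta_sG_sG^\top]=p_s\Pi_s$ with $p_s\ge9/16$.

Put $f=U\sum_s\eta_sG_s$. For $e\subseteq B_s$, property (b) and (3) give

$$|b_e^\top f|=|\langle Ub_e,Z_s\rangle|\le4\sqrt{\Delta c_e}.$$

Thus $f/(4\sqrt\Delta)\in\mathcal H$. Since $U\succeq0$,

$$4\sqrt\Delta\,W\ge\mathbb E\langle G,f\rangle=\sum_sp_s\operatorname{tr}(U\Pi_s)\ge\tfrac12\sqrt\Psi.\qquad∎$$

## Appendix B. Proofs for the Extremal Graphs

### B.1 Rigidity and flexibility

*Proof of Lemma 3.5.* We use induction, the case $i=0$ being empty. Put $S_t=\nabla_{e_t}f$. On every strand of $e_t$, the average edge slope is $S_t$. Hence $(S_t)$ is a martingale bounded by one, and

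$$\sum_{t<T_i}\mathbb E(S_{t+1}-S_t)^2\le1.$$

Let $F_t$ be the maximum of $|\nabla_ef-S_t|$ over the edges of the strands through the probe drawn at step $t$. Given that probe, each such edge is selected as $e_{t+1}$ with probability at least $1/(2\kappa R_i)$. For the uniformly chosen time $t$, (4) gives

$$\mathbb EF_t^2\le\frac{2\kappa R_i}{T_i}=d^{-2}.$$

Conditionally on $t$ and $e_t$, apply the induction hypothesis to the rescaled restriction of $f$ to the cross-section. It supplies $s_1,\dots,s_{i-1}$ and $E_{i-1}$. Set $s_i=S_t$. Then $\mathbb E[s_i\mid D_i]=\nabla_{D_i}f$, so Jensen's inequality gives the remaining moment bounds.

Summing slopes along a strand yields

$$\Big|\frac{f(y_{(\sigma,a)})-f(y_\sigma)}\lambda-aS_t\Big|\le dF_t.$$

Thus $E_i\le E_{i-1}+dF_t$, and $\|E_i\|_{L_2}\le i$. ∎

*Proof of Lemma 3.6.* Suppose first that $j=i$. Give each dipole the endpoint values $0$ and $\xi_D$, and interpolate linearly on all strands. The function is constant on each cross-section, so both claims hold.

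Now let $j<i$. Give the endpoints of generation $0$ the value zero. Suppose that the values on an edge $e=(u,v)$ of direction $i$ and generation less than $T_i$ have been defined. Let $g$ be the function on $Y_{i-1}$ supplied by induction, using the signs in the cross-section of $e$. Then $|g|\le1$ and $\mathbb Eg=0$. On that cross-section, put

$$f_j(y)=\frac{f_j(u)+f_j(v)}2+\mathbf1\Big\{|\nabla_ef_j|\le\frac1{2d}\Big\}\,\beta_i\ell_e\,g(y).$$

Interpolate linearly on each half of each strand. This construction preserves oddness.

From one generation to the next, the slope changes by at most $2\beta_i\le1/(2d)$. It stops changing once its modulus exceeds $1/(2d)$. This proves claim 1 in direction $i$, and the other directions follow by induction.

Along any fixed sequence of nested edges, the slopes form a martingale starting at zero, because different cross-sections use independent signs. By (4), its variance is at most $4T_i\beta_i^2=1/(8d^3)$. Each indicator therefore equals one with probability at least $1-1/(2d)$.

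The indicator and the two endpoint values are independent of the signs in the cross-section. For a dipole $D$ in it,

$$\mathbb E[\xi_Df_j(v_D)]\ge\Big(1-\frac1{2d}\Big)\Big(1-\frac{i-1-j}{2d}\Big)\ell_D,$$

which proves claim 2. ∎

### B.2 The effect of the diagonals

For a dipole $D$ of type $j$ in $Y_d$, put $\pi_D=\mathbb P(D_j=D)$. These weights sum to one within each type and are constant on each group.

Let $f$ have all edge slopes at most one in modulus on $\Gamma_r$. Let $r'$ be the conjugate exponent, and take $s$ from Lemma 3.5. Choose $\theta$ with $\|\theta\|_r=1$ and $\langle\theta,s\rangle=\|s\|_{r'}$. Round $d\theta$ towards zero to obtain $\sigma\in\Sigma^d$. The diagonal constraint gives

$$d\|s\|_{r'}-d\le\langle\sigma,s\rangle\le\|\sigma\|_r+E_d\le d+E_d.$$

Consequently $\mathbb E\|s\|_{r'}^2\le9$, and Lemma 3.5 yields

$$\sum_D\pi_D(\nabla_Df)^2\le9\quad(r=2),\qquad\sum_D\pi_D|\nabla_Df|\le3\quad(r=\infty).\tag{5}$$

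The vertex $y_\sigma$ is reached from $y_0$ by travelling a distance $\lambda|\sigma_j|$ in each direction $j$. The functions of Lemma 3.6 therefore satisfy

$$|f_j(y_\sigma)-f_j(y_0)|\le\lambda\big(|\sigma_j|+\|\sigma\|_1/d\big).$$

Together with claim 1 of that lemma, this shows that every edge of $\Gamma_r$ satisfies

$$\big\|(\nabla_ef_1,\dots,\nabla_ef_d)\big\|_r\le2.\tag{6}$$

### B.3 Treewidth

We show by induction that $Y_i$ has a decomposition with bags of size at most $2i+3$. Start with a decomposition of the star of generation $0$. To process an edge $(u,v)$, add $u$ and $v$ to all bags of a decomposition of its cross-section, and attach the result to a bag containing that edge.

For the strand through $y$, use the path of bags $\{u,v,y,y',y''\}$, where $y',y''$ run through consecutive vertices of the strand. Attach it to a bag containing $u,v,y$. Every new edge now lies in a bag, so the process continues.

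To handle the diagonals, define disjoint connected vertex classes, each with an *anchor*. The vertex of $Y_0$ is a class and is its own anchor. In $Y_i$, enlarge each class of each cross-section by the interiors of the strands through its members. Every probe lies in one class, whose anchor is $y_0$.

Add each anchor to all bags meeting its class. Those bags form a subtree, because the class is connected. Bag sizes at most double, and every diagonal is now covered. Hence $\Gamma_r$ has treewidth at most $4d+5$.

### B.4 Passage to unweighted graphs

*Proof of Theorem 3.2.* Put $a_D=\pi_D/\ell_D$. Only dipoles with $\pi_D>0$ appear in the sums below. Since $\ell_D\ge1/q_d$,

$$\sum_{\text{groups }\mathcal G}\Big(\sum_{D\in\mathcal G}a_D^2\Big)^{1/2}=\frac1{\sqrt M}\sum_Da_D\le\frac{dq_d}{\sqrt M}=\frac18.\tag{7}$$

For a large integer $m$, replace each edge of $\Gamma_r$ by a path of $\lceil m^2\ell_e\rceil$ edges. Call the resulting graph the *skeleton*. Attach $n_D=\lceil m^3a_D^2\rceil$ new leaves to each $v_D$, and give every edge cost one. Take $m$ large enough that

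$$2\le\lceil m^2\ell_e\rceil\le2m^2\ell_e,\qquad n_D\le2m^3a_D^2.$$

The graph is simple, and its treewidth is still at most $4d+5$. Write $A=m^{7/2}$, and define the orthonormal functionals

$$\zeta_D(z)=n_D^{-1/2}\sum_{v\text{ a new leaf at }v_D}z_v.$$

**Upper bounds.** Let $z\perp\mathbf1$. Let $\phi$ have edge increments at most one in modulus, normalised by $\phi(o)=0$. Its restriction to $\Gamma_r$, divided by $2m^2$, is a function $f$ to which (5) applies. Split $\langle z,\phi\rangle$ into four parts.

- The dipole part $\sum_D\sqrt{n_D}\,\zeta_D(z)(\phi(v_D)-\phi(u_D))$ is at most $3A\sum_D\pi_D|\zeta_D(z)||\nabla_Df|$.
- The base part $\sum_D\sqrt{n_D}\,\zeta_D(z)\phi(u_D)$ is at most $2m^2\sum_{\mathcal G}\big|\sum_{D\in\mathcal G}\sqrt{n_D}\,\zeta_D(z)\big|$, since $u_D$ is common to a group. By (7), the norms of these functionals, including the factor $2m^2$, sum to at most $A/2$.
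- The increments from $v_D$ to its leaves contribute at most $\sum_{\text{leaves}}|z_v|$. The norms sum to $O_d(m^3)$.
- The skeleton has $O_d(m^2)$ vertices. Take a spanning tree of it rooted at $o$. Summation by parts bounds its contribution by the sum, over tree edges, of the modulus of the total of $z$ on the skeleton vertices below that edge. The norms again sum to $O_d(m^3)$.

For large $m$, it follows that

$$h(z)\le3A\sup_f\sum_D\pi_D|\zeta_D(z)||\nabla_Df|+\sum_i|\langle g_i,z\rangle|,\qquad\sum_i\|g_i\|\le A,\tag{8}$$

for fixed vectors $g_i$. For general $z$, apply this to $Pz$. Projection increases neither Frobenius norms nor Gaussian variances.

If $r=2$, then (5) bounds the supremum by $3(\sum_D\pi_D\zeta_D(z)^2)^{1/2}$. Since $\sum_D\pi_D=d$, inequality (2) gives

$$\sqrt\tau\le10\sqrt d\,A.\tag{9}$$

If $r=\infty$, then for any $t>0$ the supremum is at most $3t+\sum_D\pi_D(|\zeta_D(z)|-t)_+$. Take $t=\sqrt{2\log d}$ and $z=PG$. The expectation of the last sum is at most one, so

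$$W\le C\sqrt{\log d}\,A.\tag{10}$$

**Lower bounds.** Extend $m^2f_j$ linearly along the subdivided edges and constantly to the new leaves. Call the result $\phi_j$. Then $|\phi_j|\le m^2$, and (6) gives $\|(b_e^\top\phi_j)_{j\le d}\|_r\le2$ on every edge.

Let $z_j$ equal $\xi_D/\sqrt{n_D}$ on the leaves of each dipole of type $j$, and zero elsewhere. Then

$$\sum_j\mathbb E\,z_jz_j^\top\preceq I.\tag{11}$$

Lemma 3.6 gives $\mathbb E\langle z_j,\phi_j\rangle\ge A/2$. By (7), centring $\phi_j$ changes this expectation by at most $m^2(\sum_Dn_D)^{1/2}\le A/4$. Therefore

$$\sum_j\mathbb E\langle z_j,P\phi_j\rangle\ge dA/4.\tag{12}$$

For $r=2$, Cauchy–Schwarz and (11) bound the left side of (12) by

$$\Big(\sum_j\mathbb E\,z_j^\top\mathsf L^\dagger z_j\Big)^{1/2}\Big(\sum_j\mathbb E\,\phi_j^\top\mathsf L\phi_j\Big)^{1/2}\le2\sqrt\Psi.$$

Thus $\sqrt\Psi\ge dA/8$. Comparison with (9) gives $\Psi/\tau\ge d/6400$.

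For $r=\infty$, each $P\phi_j/2$ belongs to $\mathcal H$. If $N$ is optimal for $\tau$, the left side of (12) is at most

$$2\sum_j\mathbb E\sqrt{z_j^\top Nz_j}\le2\sqrt{d\tau}.$$

Thus $\sqrt\tau\ge\sqrt d\,A/8$. Comparison with (10) proves the second gap.

**Size.** The recursion gives $q_i\le\exp((\kappa q_{i-1})^C)$, so $\log^*q_d\le Cd$. The vertex counts satisfy $|Y_i|\le M(4R_i|Y_{i-1}|)^{T_i+1}$. A probe uses at most $q_d^{Cd}$ uniform choices, each from a set of size at most $q_d^C$.

Hence the size of $\Gamma_r$ and the reciprocal of every positive $\pi_D$ are at most $\exp(q_d^{Cd})$. All requirements on $m$ are polynomial in these quantities. We can therefore choose $m$ so that $\log^*n\le Cd$. ∎

### B.5 The Wasserstein consequence

*Proof of Corollary 3.4.* For $i\ge1$, choose a graph on $n_i$ vertices with $\Psi_i\ge4^i\tau^{(i)}$. Let $U_i$ be its matrix (3), and let $h_i$ be its support function. Since $U_i$ maps the unit ball into the edge body, $\operatorname{tr}U_i^2\le\tau^{(i)}$.

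Put $p_i=2^{-i}/n_i$, and define $\alpha_i$ by $\alpha_i\sqrt{p_i\tau^{(i)}}=2^{-i}$. Place the families $(\alpha_iU_i\delta_v)_v$ in orthogonal subspaces of $\ell_2$, giving each member of family $i$ mass $p_i$.

The resulting measure is centred. Its $i$th covariance block is $p_i\alpha_i^2U_i^2$, which has trace at most $4^{-i}$. The square root of this block has trace $\alpha_i\sqrt{p_i\Psi_i}\ge1$.

Let $\hat p_v$ be the empirical frequency of label $v$ in family $i$, and put $z_v=\sqrt{m/p_i}\,(\hat p_v-p_i)$. Then $\mathbb Ezz^\top\preceq I$, so $\mathbb Eh_i(z)\le\sqrt{\tau^{(i)}}$.

A $1$-Lipschitz function vanishing at zero has mean at most $\alpha_i\sqrt{\tau^{(i)}/n_i}$ in modulus on this family. By (3), its centred restriction, divided by $\alpha_i$, lies in the edge body. The family therefore contributes at most

$$\alpha_i\sqrt{p_i/m}\,\Big(h_i(z)+|\mathbf1^\top z|\sqrt{\tau^{(i)}/n_i}\Big)$$

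to the Kantorovich–Rubinstein supremum. The expectation is at most $2^{1-i}/\sqrt m$. Summing over $i$ proves the claim. ∎

## Appendix C. Proof for the Complete Graph

*Proof of Theorem 4.1.* Put $\rho(u,v)=\sqrt{c_{uv}}$ and

$$\mathcal D=\sum_v\sum_{r\in2^{\mathbb Z}}r\,\omega(v,r).$$

This sum is finite. By monotonicity it is within a factor two of the stated integral. It suffices to prove $\sqrt\Psi\le C\mathcal D$ and $\mathcal D\le CW$.

For the first inequality, let $P_j$ be the spectral projection of $U$ for $(2^j,2^{j+1}]$. Put $a_j(v)=\|P_j\delta_v\|$. Then

$$\sqrt\Psi\le2\sum_v\sum_j2^ja_j(v)^2.$$

Assign each nonzero term to the dyadic $r$ with $2r\le2^ja_j(v)<4r$. Let $B$ be the closed $\rho$-ball of radius $r$ about $v$. For $u\in B$, (3) gives $\|P_j(\delta_u-\delta_v)\|\le a_j(v)/2$, and hence $\langle P_j\delta_v,\delta_u\rangle\ge a_j(v)^2/2$. Since $P_j\mathbf1=0$,

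$$\tfrac12|B|\,a_j(v)^2\le\langle P_j\delta_v,P\mathbf1_B\rangle\le a_j(v)\sqrt{|B|(1-|B|/n)}.$$

Thus $a_j(v)\le2\omega(v,r)$. The numbers $a_j(v)$ assigned to one pair $(v,r)$ lie in $[2r2^{-j},4r2^{-j})$, so they sum to at most $8\omega(v,r)$. This proves $\sqrt\Psi\le64\mathcal D$.

For the second inequality, order the vertices uniformly at random, independently of $G$. At scale $r$, select $v$ if it comes first in its ball of radius $4r$. This has probability $1/n(v,4r)$, and selected vertices are more than $4r$ apart. For selected $v$, put

$$\psi_{v,r}(u)=r\min\Big\{1,\frac{(4r^2-c_{uv})_+}{3r^2}\Big\}.$$

These functions have disjoint supports at each scale. Define

$$f_r=\sum_{v\text{ selected}}\operatorname{sign}\langle G,P\psi_{v,r}\rangle\,\psi_{v,r}.$$

The triangle inequality for $c$ gives

$$|f_r(u)-f_r(u')|\le\min\Big\{2r,\frac{2\rho(u,u')^2}{3r}\Big\}.$$

The sum over dyadic $r$ is at most $6\rho(u,u')$, so $\frac16P\sum_rf_r\in\mathcal H$.

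The function $\psi_{v,r}$ equals $r$ on the ball of radius $r$ and vanishes outside the ball of radius $2r$. Hence $\|P\psi_{v,r}\|^2\ge r^2n(v,r)(1-n(v,2r)/n)$. It follows that

$$6W\ge\sqrt{2/\pi}\sum_{v,r}r\,\gamma(v,r),\qquad\gamma(v,r)=\frac{\sqrt{n(v,r)(1-n(v,2r)/n)}}{n(v,4r)}.$$

Monotonicity of the ball counts gives $\omega(v,4r)^2\le\gamma(v,r)\,\omega(v,r)$. By Cauchy–Schwarz,

$$\mathcal D=4\sum_{v,r}r\,\omega(v,4r)\le4\Big(\sum_{v,r}r\,\gamma(v,r)\Big)^{1/2}\mathcal D^{1/2}.$$

Therefore $\mathcal D\le CW$. ∎
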